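# Duality of Almost Greedy Bases under One-Sided Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study seminormalized Schauder bases of real Banach spaces. If a basis or its dual is quasi-greedy, we show that both are almost greedy as soon as both are conservative; in a space of nontrivial type it suffices that either one be democratic. When the dual space has finite cotype, the Lebesgue constants of any basis and of its dual satisfy $L_m^*\le CL_m\log(2L_m)$. The logarithm is needed in general, but not for quasi-greedy bases. We also prove that almost greediness passes to the dual for all the almost greedy bases of a given space exactly when they all have the upper regularity property.

*AMS classification*: 46B15, 41A65, 46B07.

*Key words and phrases*: Greedy approximation, Almost greedy bases, Duality, Lebesgue constants, Cotype.

## 1. Introduction

Let $(e_n)$ be a seminormalized Schauder basis of a real Banach space $X$, with biorthogonal functionals $(e_n^*)$. The Thresholding Greedy Algorithm of Konyagin and Temlyakov [15] approximates a vector by retaining the terms of its expansion with the largest coefficients. The basis is *quasi-greedy* if these approximants converge (see [18]). It is *almost greedy* if they do as well, up to a constant, as any coordinate projection of the same rank, and *greedy* if they do as well as any linear combination of the same length. Precise definitions are in Section 2.

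Dilworth, Kalton, Kutzarova, and Temlyakov [13] showed that a basis is almost greedy if and only if it is quasi-greedy and democratic, and they developed a duality theory for such bases. By their Theorems 3.4 and 5.4, $(e_n)$ and $(e_n^*)$ are both almost greedy provided that *both* are quasi-greedy and *both* are conservative, the latter being a weak form of democracy. They also proved that the dual of an almost greedy basis is almost greedy if the basis has the upper regularity property (URP), and that this property is automatic when $X$ has nontrivial type.

These results have since been extended, in part to general biorthogonal systems. Albiac, Ansorena, Berasategui, Berná, and Lassalle [1, Theorem 2.4] showed that a basis is bidemocratic if it and its dual are both truncation quasi-greedy and partially democratic. The same conclusion holds for a democratic truncation quasi-greedy basis with the URP (see [3], [6]), and for a translation invariant Schauder basis if it and its dual are partially democratic [8, Corollary 4.9]. Apart from the last, these results ask for a form of quasi-greediness on both sides, or for quasi-greediness and democracy on the same side. Quantitative estimates in terms of the two fundamental functions appear in [9] and [2, Section 6].

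In this paper we remove those requirements. Theorem 5.1 shows that if *one* of $(e_n)$ and $(e_n^*)$ is quasi-greedy and both are conservative, then both are almost greedy. It also shows that in a space of nontrivial type both are almost greedy as soon as

$$\text{one of them is quasi-greedy and one of them is democratic,}$$

whether or not it is the same one. Only the cotype of the space in duality with the democratic sequence is used. The main step is Theorem 3.4, which holds in every Banach space: if the dual of a quasi-greedy basis is democratic, then it is truncation quasi-greedy. Its proof uses a covering estimate and a pigeonhole argument of the kind familiar in discrepancy theory.

Next we drop all assumptions on the basis. Let $L_m$ be the Lebesgue constants of the algorithm, so that greediness means $\sup L_m<\infty$, and let $L_m^*$ be those of the dual basis. The estimates of [2] lead to $L_m^*\le CL_m\log(2m)$. In Theorem 5.2 we prove that if $X^*$ has finite cotype, then

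$$L_m^*\le CL_m\log(2L_m),\qquad m\in\mathbf N, \tag{1.1}$$

and likewise for the almost greedy constants. Theorem 5.1 and Corollary 5.5 of [13], for spaces of nontrivial type, correspond to the case of bounded constants. For a quasi-greedy basis of a space of nontrivial type we get $L_m^*\asymp L_m$. For general bases the logarithm cannot be improved, even in such spaces (Example 5.6).

Finally, Example 5.8 of [13] associates with each fundamental function failing the URP a special space in which duality breaks down. We show in Theorem 5.5 that duality of almost greedy bases breaks down in *every* space having an almost greedy basis without the URP. We do not address the question, recorded in [4], of whether quasi-greediness alone passes to dual bases in spaces of nontrivial type.

Our notation is standard. Spaces are real, and *basis* means seminormalized Schauder basis. The unit ball of $X$ is $B_X$, and $Y=[e_n^*]\subset X^*$. We write $\lesssim$ and $\asymp$ for inequalities and equivalences up to constants, which may depend on the space and the basis. We shall use the facts that nontrivial type passes to the dual space and implies finite cotype (see [11]).

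## 2. Greedy Parameters for Bases

Let $S_A$ be the coordinate projection onto $A\subset\mathbf N$. After renorming we may assume that $\|S_I\|\le1$ for every interval $I$; this changes the parameters below by bounded factors only. Then $(e_n^*)$ is a basis of $Y$ whose biorthogonal sequence is isometrically $(e_n)$. An asterisk indicates that a quantity refers to $(e_n^*)$. Each statement has a *mirror form*, in which $X$ and $Y$ are interchanged.

If $A$ is finite, every functional on $[e_n^*]_{n\in A}$ is evaluation at some $x\in X$ of the same norm. To see this, extend the functional to $X^*$ and apply a partial sum projection.

Put $1_A=\sum_{n\in A}e_n$ and $1_{\varepsilon,A}=\sum_{n\in A}\varepsilon_ne_n$, where $\varepsilon_n=\pm1$. Let $(a_j(x))$ be the decreasing rearrangement of $(|e_n^*(x)|)$. We write $\|x\|_1$ and $\|x\|_\infty$ for the norms of the coefficient sequence. The *fundamental function* is

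$$\varphi(m)=\sup_{|A|\le m,\ \varepsilon}\|1_{\varepsilon,A}\|=\sup_{f\in B_Y}\sum_{j\le m}a_j(f). \tag{2.1}$$

It is within a factor $2$ of the function defined without signs. It is nondecreasing and subadditive, $\varphi(m)/m$ is nonincreasing, and $\|x\|\le\varphi(|\operatorname{supp}x|)\|x\|_\infty$. The basis has the *URP* if, for some integer $r>2$, we have $\varphi(rn)\le\frac r2\varphi(n)$ for all $n$. By iteration, this depends only on the equivalence class of $\varphi$.

A finite set $A$ is *greedy* for $x$ if $|e_j^*(x)|\ge|e_k^*(x)|$ whenever $j\in A$ and $k\notin A$. Let

$$\sigma_n(x)=\inf_{|\operatorname{supp}y|\le n}\|x-y\|,\qquad \tilde\sigma_n(x)=\inf_{|B|\le n}\|x-S_Bx\|.$$

We denote by $L_m$, $\tilde L_m$, and $g_m$ the least constants such that

$$\|x-S_Ax\|\le L_m\sigma_{|A|}(x),\qquad \|x-S_Ax\|\le\tilde L_m\tilde\sigma_{|A|}(x),\qquad\|S_Ax\|\le g_m\|x\|$$

whenever $A$ is greedy for $x$ and $|A|\le m$. Their boundedness means, respectively, that the basis is greedy, almost greedy, or quasi-greedy. Put $k_m=\sup_{|A|\le m}\|S_A\|$ and

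$$\mu_m=\sup_{|A|\le|B|\le m}\frac{\|1_A\|}{\|1_B\|},\qquad \lambda_m=\sup_{n\le m,\ x\in B_X}a_n(x)\varphi(n),\qquad \beta_m=\max_{n\le m}\frac{\varphi(n)\varphi^*(n)}n.$$

Define $\gamma_m$ like $\mu_m$, with the extra requirement $\max A<\min B$. The basis is *democratic*, *conservative*, or *bidemocratic* if $\mu_m$, $\gamma_m$, or $\beta_m$, respectively, is bounded.

Finally, let $\tau_m$ be the least constant such that

$$\min_{n\in A}|e_n^*(x)|\,\|1_{\varepsilon,A}\|\le\tau_m\|x\|\qquad\text{for all }x,\ \varepsilon,\text{ and }1\le|A|\le m,$$

and let $\hat\tau_m=\min(\tau_m,\tau_m^*)$. The basis is *truncation quasi-greedy* if $\tau_m$ is bounded; this agrees with the usual definition by [1, Lemma 2.3]. Quasi-greedy bases have this property [13, Lemmas 2.1 and 2.2]. The definitions and (2.1) give

$$1\le\tau_m\le\lambda_m\le\beta_m,\qquad\gamma_m\le\mu_m\le\lambda_m\le2\tau_m\mu_m. \tag{2.2}$$

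The two lemmas of this section are essentially known (see [2] and the proofs of Proposition 4.4 and Theorem 5.4 in [13]). We prove them in the form that we need.

**Lemma 2.1.** *For every basis, $L_m\asymp k_m+\lambda_m$ and $\tilde L_m\asymp g_m+\lambda_m$. Moreover, $k_m^*=k_m$ and $g_m^*\le g_m+2\beta_m$. Consequently*

$$L_m^*\lesssim k_m+\beta_m,\qquad\tilde L_m^*\lesssim g_m+\beta_m. \tag{2.3}$$

**Proof.** Let $A$ be greedy for $x$, let $y$ be supported on $B$, where $|B|\le|A|\le m$, and put $z=x-y$. Then

$$x-S_Ax=(z-S_{A\cup B}z)+S_{B\setminus A}x.$$

Since $|B\setminus A|\le|A\setminus B|$ and $z$ agrees with $x$ on $A\setminus B$, the last term has norm at most $\lambda_m\|z\|$. The first has norm at most $(1+2k_m)\|z\|$. If $y=S_Bx$, the first term equals $z-S_{A\setminus B}z$, and $A\setminus B$ is greedy for $z$, so its norm is at most $(1+g_m)\|z\|$. This proves the upper estimates.

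Clearly $g_m\le1+\tilde L_m$ and $\tilde L_m\le L_m$. Testing on $x-S_Ax+R1_A$ with $R$ large gives $k_m\le1+L_m$.

To bound $\lambda_m$, first suppose that $h\le m$, that $a_h(z)\ge t>0$, and that $B$ is disjoint from the support of $z$, with $|B|\le h$. A greedy set $D$ of size $h$ for $z$ is also greedy for $z\pm t1_{\varepsilon,B}$. Hence $\|z-S_Dz\pm t1_{\varepsilon,B}\|\le\tilde L_m\|z\|$, and so $t\|1_{\varepsilon,B}\|\le\tilde L_m\|z\|$.

Now let $t=a_n(x)>0$ with $n\le m$, and let $h=\lceil n/2\rceil$. Let $p$ be the $h$th element of a greedy set of size $n$. Split any $B$ with $|B|\le h$ into its parts to the right of $p$, to the left of $p$, and at $p$. Apply the preceding estimate to $z=S_{[1,p]}x$ and $z=S_{[p,\infty)}x$, and note that $t\|e_p\|\le\|x\|$. We get $t\varphi(h)\le3\tilde L_m\|x\|$, and hence $\lambda_m\le6\tilde L_m$.

The identity $k_m^*=k_m$ is clear. Let $A$ and $B$ be greedy sets of the same size $n\le m$ for $x\in B_X$ and $f\in B_Y$. By (2.1),

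$$|f(S_Bx)-f(S_Ax)|\le a_n(x)\varphi(n)+a_n(f)\varphi^*(n)\le2\beta_m.$$

Thus $g_m^*\le g_m+2\beta_m$. Since $\lambda_m^*\le\beta_m$, (2.3) follows. ■

**Lemma 2.2.** *Suppose $r>2$ is an integer and $\varphi(rn)\le\frac r2\varphi(n)$ whenever $rn\le m$. Then $\beta_m\le2(1+\log r)\lambda_m$.*

**Proof.** Let $n\le m$. If $nr^{-i-1}<j\le nr^{-i}$, then $j/\varphi(j)\le2^{-i}n/\varphi(n)$. The sum of $1/j$ over this range is at most $1+\log r$. Hence

$$\varphi^*(n)\le\lambda_m\sum_{j\le n}\frac1{\varphi(j)}\le2(1+\log r)\lambda_m\frac n{\varphi(n)}.\qquad■$$

## 3. Democratic and Conservative Dual Bases

In the first three lemmas we fix $f\in B_Y$, a number $t>0$, and a set $A$ such that

$$|A|=m,\qquad|f(e_n)|\ge t\quad(n\in A), \tag{3.1}$$

and we put $\omega=\tau_m/t$. Our aim is to find a large subset $B$ of $A$ for which $\|1_B^*\|$ is controlled by $\omega$.

**Lemma 3.1.** *If $x\in B_X$ and $0<\theta\le1$, then*

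$$\sum_{j>\theta m}a_j(S_Ax)\le\omega\log(e/\theta). \tag{3.2}$$

**Proof.** Let $E\subset A$ carry the $j$ largest coefficients of $S_Ax$, and let $\varepsilon_n=\operatorname{sgn}f(e_n)$. Then $\|1_{\varepsilon,E}\|\ge jt$, so $a_j(S_Ax)\le\omega/j$. Now sum over $\theta m<j\le m$. ■

Summing all the terms would cost a factor $\log m$. The next lemma shows that this loss can be traded for a small amount of entropy. Let $F=[e_n^*]_{n\in A}$ and $Q=\{y\in F:\|y\|_\infty\le1\}$.

**Lemma 3.2.** *For each $\delta>0$ there is $C(\delta)$, depending only on $\delta$, such that $Q$ is covered by at most $2^{\delta m}$ balls of $F$ of radius $C(\delta)\omega$.*

**Proof.** For $0<\theta<1$, let

$$W_\theta=\operatorname{conv}\{1^*_{\varepsilon,E}:E\subset A,\ |E|\le\theta m\},\qquad Z_\theta=\{1^*_{\varepsilon,E}:E\subset A,\ |E|\le2\theta m\}.$$

The suprema of $x\in X$ over $Q$ and over $W_\theta$ are $\sum_ja_j(S_Ax)$ and $\sum_{j\le\theta m}a_j(S_Ax)$. So (3.2) and the separation theorem give

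$$Q\subset W_\theta+\omega\log(e/\theta)B_F.$$

An element of $W_\theta$ lies in $Q$ and has at most $2\theta m$ coefficients of modulus greater than $\frac12$. Rounding these to $\pm1$ shows that $W_\theta\subset Z_\theta+\frac12Q$. Thus

$$Q\subset Z_\theta+\omega\log(e/\theta)B_F+\tfrac12Q. \tag{3.3}$$

Also

$$|Z_\theta|\le\theta^{-2\theta m}\sum_{j=0}^m\binom mj(2\theta)^j\le(e/\theta)^{2\theta m}.$$

Iterate (3.3) with $\theta_i=2^{-i}\theta$, stopping at an $N$ for which $2^{-N}Q\subset\omega B_F$. We obtain

$$Q\subset\sum_{i<N}2^{-i}Z_{\theta_i}+\omega\Big(1+\sum_{i\ge0}2^{-i}\log(e/\theta_i)\Big)B_F.$$

The first set on the right has at most $\exp\big(2m\sum_{i\ge0}\theta_i\log(e/\theta_i)\big)$ elements. This is at most $2^{\delta m}$ if $\theta=\theta(\delta)$ is small enough. ■

We now apply the pigeonhole principle as in the partial coloring method of Beck [7] and Spencer [17]. That method produces signed sums, on which democracy gives no lower bound. To obtain an unsigned sum we pass to a "spread" subfamily, a device used in work on the sunflower lemma (see [5]).

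**Lemma 3.3.** *Suppose $m=2rn$, where $r\ge2$ and $n$ are integers. Then there is $B\subset A$ with $|B|\ge n$ and*

$$\|1_B^*\|\le\frac2r\varphi^*(m)+C_r\omega,$$

*where $C_r$ depends only on $r$.*

**Proof.** Let $N=\binom m{2n}$, and apply Lemma 3.2 with $\delta=1/(2r)$. We find a family $\mathcal F$ of subsets of $A$ of size $2n$ such that $|\mathcal F|\ge2^{-n}N$ and

$$\|1_D^*-1_{D'}^*\|\le C_r\omega,\qquad D,D'\in\mathcal F. \tag{3.4}$$

For $S\subset A$, let $\mathcal F_S=\{D\in\mathcal F:S\subset D\}$. Choose $S$ maximal subject to

$$|\mathcal F_S|\ge(2/r)^{|S|}|\mathcal F|;$$

the empty set satisfies this condition. At most $r^{-|S|}N$ subsets of $A$ of size $2n$ contain $S$. Therefore $2^{|S|-n}\le1$, that is, $|S|\le n$.

By maximality, each $j\in A\setminus S$ belongs to at most $(2/r)|\mathcal F_S|$ members of $\mathcal F_S$. So the average $y$ of the vectors $1^*_{D\setminus S}$, $D\in\mathcal F_S$, has coefficients in $[0,2/r]$, and $\|y\|\le(2/r)\varphi^*(m)$. Take $B=D\setminus S$ for any $D\in\mathcal F_S$. Then $|B|\ge n$, and $\|1_B^*-y\|\le C_r\omega$ by (3.4). ■

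**Theorem 3.4.** *Suppose $(e_n)$ is truncation quasi-greedy and $(e_n^*)$ is democratic. Then $\sup_m\lambda_m^*<\infty$. In particular, $(e_n^*)$ is truncation quasi-greedy.*

**Proof.** Let $\tau=\sup\tau_m$. Choose $\Delta\ge1$ so that $\varphi^*(|B|)\le\Delta\|1_B^*\|$ for all finite $B$, and fix an integer $r\ge4\Delta^2$.

Let $m=2rn$, let $f\in B_Y$ with $t=a_m(f)>0$, and let $A$ be a greedy set of size $m$ for $f$. Then (3.1) holds. By (3.2) with $\theta=1/(2r)$,

$$\varphi^*(m)\le\Delta\|1_A^*\|\le\Delta\varphi^*(n)+\Delta\omega\log(2er).$$

On the other hand, Lemma 3.3 gives

$$\varphi^*(n)\le\frac{2\Delta}r\varphi^*(m)+\Delta C_r\omega.$$

Combining these, we have $\varphi^*(m)\le\frac12\varphi^*(m)+C\omega$, where $C$ depends only on $\Delta$. Hence $a_m(f)\varphi^*(m)\le2C\tau$ when $m$ is a multiple of $2r$.

For other $m>2r$ we pass to the largest multiple of $2r$ below $m$, losing a factor $2$. For $m<2r$ we have $\lambda_m^*\le\beta_{2r}$. ■

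We turn to conservative bases. The next lemma combines the Ramsey argument behind spreading models [10] with an average over translates. The same averaging is used for translation invariant bases in [8, Lemma 4.6].

**Lemma 3.5.** *For every basis and all $m,N\in\mathbf N$ there is a set $A$ with $\min A>N$, $|A|=m$, and $\|1_A\|\|1_A^*\|\le4\tau_mm$.*

**Proof.** The norms induced on $\mathbf R^m$ by the $m$-term subsequences of $(e_n^*)$ lie between fixed multiples of $\|\cdot\|_\infty$ and $\|\cdot\|_1$. By compactness and Ramsey's theorem, there are $N<n_1<\dots<n_{3m}$ such that each norm induced by an $m$-term subsequence of $(e^*_{n_i})$ is at most twice any other.

Let $A=\{n_{m+1},\dots,n_{2m}\}$. Given scalars $c_1,\dots,c_m$, the projection of

$$\sum_{i=0}^{2m-1}\sum_{j=1}^mc_je^*_{n_{i+j}}$$

onto the interval $[n_{m+1},n_{2m}]$ is $(\sum_jc_j)1_A^*$. Hence

$$\Big|\sum_{j=1}^mc_j\Big|\,\|1_A^*\|\le4m\Big\|\sum_{j=1}^mc_je^*_{n_{m+j}}\Big\|.$$

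It follows that there is $x\in X$ with $e_n^*(x)=1$ for $n\in A$ and $\|x\|\le4m/\|1_A^*\|$. Finally, $\|1_A\|\le\tau_m\|x\|$. ■

**Proposition 3.6.** *For every basis, $\beta_m\le16\,\hat\tau_m\gamma_m\gamma_m^*$.*

**Proof.** Suppose $|D|,|D'|\le n\le m$. By Lemma 3.5 or its mirror form, there is a set $A$ of size $n$, to the right of $D\cup D'$, with $\|1_A\|\|1_A^*\|\le4\hat\tau_mn$. Thus $\|1_D\|\|1_{D'}^*\|\le4\hat\tau_m\gamma_m\gamma_m^*n$. Allowing signs costs a further factor $4$. ■

**Remark 3.7.** The set $A$ may be taken arbitrarily far to the right, so the argument also applies to partially democratic bases. Thus, for real Schauder bases, Theorem 2.4 of [1] needs truncation quasi-greediness on one side only.

## 4. Cotype and Bidemocracy

Throughout this section $Y$ has cotype $q<\infty$ with constant $C_q$. This is the case if $X^*$ has cotype $q$. For finite $D$, put

$$M(D)=\max_\varepsilon\|1^*_{\varepsilon,D}\|=\sup_{x\in B_X}\sum_{n\in D}|e_n^*(x)|.$$

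If $E_1,\dots,E_k$ are disjoint subsets of $D$, the cotype inequality gives

$$k^{1/q}\min_iM(E_i)\le C_qM(D). \tag{4.1}$$

With this at hand, the logarithm in (3.2) can be removed on half of $A$.

**Lemma 4.1.** *Suppose (3.1) holds with $f\in B_Y$. Then there is $A'\subset A$ with $|A'|\ge m/2$ and $M(A')\le C\tau_m/t$, where $C$ depends only on $q$ and $C_q$.*

**Proof.** Let $\omega=\tau_m/t$ and $R=(2C_q)^q$. For $D\subset A$, write $v(D)=M(D)/(4\omega)$. Suppose $v=v(D)>1$, and let $\theta=e^{1-v}$.

Take a maximal family of disjoint sets $E\subset D$ with $|E|\le\theta m$ and $M(E)>M(D)/2$. By (4.1) it has at most $R$ members. Let $D'$ be what remains of $D$ after they are removed. Every $E\subset D'$ with $|E|\le\theta m$ has $M(E)\le M(D)/2$. So, by (3.2),

$$M(D')\le\tfrac12M(D)+\omega\log(e/\theta)=\tfrac34M(D),\qquad|D\setminus D'|\le Re^{1-v}m.$$

Choose $u\ge1$ so that $R\sum_{i\ge0}\exp(1-u(4/3)^i)\le\frac12$. Starting from $D=A$, repeat this step as long as $v(D)>u$. Read backward, the values of $v$ at which a step is made exceed $u,\frac43u,(\frac43)^2u,\dots$. Hence at most $m/2$ points are removed in all, and the final set $A'$ has $M(A')\le4u\omega$. ■

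**Proposition 4.2.** *If $Y$ has finite cotype, then*

$$\beta_m\lesssim\lambda_m\log(2\hat\tau_m)\qquad\text{and}\qquad\lambda_m^*\lesssim\tau_m\mu_m^*. \tag{4.2}$$

*If, in addition, $(e_n)$ or $(e_n^*)$ is truncation quasi-greedy, then $(e_n)$ has the URP.*

**Proof.** Suppose $r=8s$, $rn\le m$, and $\varphi(rn)>\frac r2\varphi(n)$. By (2.1) there is $f\in B_Y$ with

$$\sum_{j\le8sn}a_j(f)>4s\varphi(n).$$

The first $2sn$ terms contribute at most $2s\varphi(n)$. Therefore $a_{2sn}(f)\ge t:=\varphi(n)/(3n)$.

Let $A$ be a greedy set of size $2sn$ for $f$. We have $M(A)\le\tau_m^*/t$ by the definition of $\tau_m^*$. Together with Lemma 4.1, this gives $A'\subset A$ with $|A'|\ge sn$ and $M(A')\le C\hat\tau_m/t$. Now $A'$ contains $s$ disjoint sets $E$ of size $n$, and each of them satisfies

$$M(E)\ge\|1_E^*\|\ge n/\varphi(n)=1/(3t).$$

By (4.1), $s\le(3CC_q\hat\tau_m)^q$. So, for any larger integer $s$, the hypothesis of Lemma 2.2 holds with $r=8s$. This proves the first inequality and the last assertion.

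For the second inequality, let $f\in B_Y$, $n\le m$, and $t=a_n(f)>0$. Lemma 4.1, applied to a greedy set of size $n$, gives $A'$ with

$$\varphi^*(n)\le2\varphi^*(|A'|)\le4\mu_m^*\|1_{A'}^*\|\le4C\mu_m^*\tau_m/t.\qquad■$$

## 5. Duality of Almost Greedy Bases and of Lebesgue Constants

**Theorem 5.1.** *Let $(e_n)$ be a basis of $X$, and suppose that at least one of $(e_n)$ and $(e_n^*)$ is quasi-greedy. The following are equivalent:*

1. *$(e_n)$ and $(e_n^*)$ are both almost greedy.*
2. *$(e_n)$ is bidemocratic.*
3. *$(e_n)$ and $(e_n^*)$ are both conservative.*

*These conditions hold whenever one of the two sequences is democratic and has the URP. If $X^*$ has finite cotype, they are equivalent to the democracy of $(e_n)$. If $X$ has finite cotype, they are equivalent to the democracy of $(e_n^*)$.*

**Proof.** By (2.2) and Lemma 2.1, (1) implies that both sequences are democratic, and so it implies (3). Since $\hat\tau_m$ is bounded, (3) implies (2) by Proposition 3.6. If (2) holds, then Lemma 2.1 and its mirror form show that $g_m$, $g_m^*$, $\lambda_m$, and $\lambda_m^*$ are all bounded. This gives (1).

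Now suppose $(e_n)$ is democratic. Then $\lambda_m$ is bounded: this follows from (2.2) if $(e_n)$ is quasi-greedy, and from the mirror form of Theorem 3.4 if $(e_n^*)$ is. If $(e_n)$ has the URP, Lemma 2.2 yields (2). If $X^*$ has finite cotype, the URP holds by Proposition 4.2. The assertions about $(e_n^*)$ are the mirror forms of these. ■

**Theorem 5.2.** *Let $(e_n)$ be any basis of a Banach space $X$ such that $X^*$ has finite cotype. Then*

$$L_m^*\lesssim L_m\log(2\hat\tau_m),\qquad\tilde L_m^*\lesssim\tilde L_m\log(2\hat\tau_m).$$

*In particular, $L_m^*\lesssim L_m\log(2L_m)$ and $\tilde L_m^*\lesssim\tilde L_m\log(2\tilde L_m)$. If $(e_n)$ or $(e_n^*)$ is truncation quasi-greedy, then $L_m^*\lesssim L_m$ and $\tilde L_m^*\lesssim\tilde L_m$.*

**Proof.** Substitute the first inequality of (4.2) into (2.3), and use Lemma 2.1. For the second assertion, recall that $\hat\tau_m\le\lambda_m\le6\tilde L_m\le6L_m$. ■

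**Corollary 5.3.** *Suppose $X$ has nontrivial type and $(e_n)$ or $(e_n^*)$ is quasi-greedy. Then*

$$L_m^*\asymp L_m\qquad\text{and}\qquad\tilde L_m\asymp\tilde L_m^*\asymp\mu_m\asymp\mu_m^*\asymp\beta_m.$$

**Proof.** Both $X$ and $Y$ have finite cotype, so the first equivalence follows from Theorem 5.2 and its mirror form. For the others we may assume that $(e_n)$ is quasi-greedy. Proposition 4.2, its mirror form, and (2.2) give $\beta_m\lesssim\lambda_m\lesssim\mu_m$ and $\beta_m\lesssim\lambda_m^*\lesssim\mu_m^*$. Lemma 2.1 and (2.2) give $\mu_m\lesssim\tilde L_m\lesssim\beta_m$ and $\mu_m^*\lesssim\tilde L_m^*\lesssim\beta_m$. ■

**Corollary 5.4.** *If $(e_n)$ is a quasi-greedy conservative basis of any Banach space, then $\tilde L_m^*\asymp\gamma_m^*\asymp\beta_m$.*

**Proof.** By Proposition 3.6, (2.2), and Lemma 2.1, we have $\beta_m\lesssim\gamma_m^*\lesssim\tilde L_m^*\lesssim\beta_m$. ■

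We next show that the URP is needed in every space.

**Theorem 5.5.** *Suppose $X$ has an almost greedy basis with fundamental function $\varphi$. The following are equivalent:*

1. *$\varphi$ has the URP.*
2. *Every almost greedy basis of $X$ with fundamental function equivalent to $\varphi$ has an almost greedy dual.*

That (1) implies (2) was proved in [13]. For the converse we insert conditional bases through averaging projections, following an idea of Dilworth, Kalton, and Kutzarova [12]. Here the sum of the projections need not be bounded. We compensate for this by separating the scales, so that only one block matters at any given threshold.

We use the following result of Dilworth and Mitra [14] (see also [13, Remark 5.6]). There are invertible operators $T_k$ on $\ell_1^k$ such that the images of the unit vectors, listed consecutively, form a conditional almost greedy basis of $(\sum_k\ell_1^k)_1=\ell_1$. Its fundamental function is equivalent to $m$, as one sees by taking one vector from each summand. Since the basis is seminormalized and conditional, $\sup\|T_k\|<\infty$ and $\sup\|T_k^{-1}\|=\infty$.

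**Proof.** Suppose $\varphi$ fails the URP. By Theorem 5.1, it suffices to find an almost greedy basis of $X$, with fundamental function equivalent to $\varphi$, that is not bidemocratic. So we may assume that the given basis $(e_n)$ is bidemocratic.

A bidemocratic basis with fundamental function equivalent to $m$ has $\varphi^*$ bounded, and is thus equivalent to the unit vector basis of $\ell_1$. Hence, if $\inf\varphi(n)/n>0$, the basis of Dilworth and Mitra does the job. We may therefore assume that $\varphi(n)/n\to0$. Also $\varphi(n)\to\infty$, since a bounded fundamental function has the URP.

For each $k\ge2$ there are arbitrarily large $n$ with

$$\varphi(kn)\ge\tfrac k2\varphi(n). \tag{5.1}$$

Indeed, given $p\ge2$, choose $n_0$ with $\varphi(kpn_0)>\frac{kp}2\varphi(n_0)$ and let $n=pn_0$.

Let $h_t(a)=\operatorname{sgn}(a)(|a|-t)_+$, acting on vectors coefficientwise, and let $[z]=\sup_ja_j(z)\varphi(j)$. Note that $[y+z]\le2([y]+[z])$. If $A$ is greedy for $z$, and $t$ separates the moduli of the coefficients on $A$ from the others, then

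$$S_Az=h_t(z)+t1_{\varepsilon,A},\qquad\varepsilon_j=\operatorname{sgn}e_j^*(z). \tag{5.2}$$

It follows that $[z]\lesssim\|z\|$ and $\|h_t(z)\|\lesssim\|z\|$. In the same way, writing $|c|=\|T_kc\|_1$ for $c\in\mathbf R^k$, we have, uniformly in $k$,

$$a_j(c)\lesssim|c|/j,\qquad|h_t(c)|\lesssim|c|,\qquad|(c_1,\dots,c_i,0,\dots,0)|\lesssim|c|. \tag{5.3}$$

*Step 1: a single block.* Let $k$ and $n$ satisfy (5.1), and put $N=kn$ and $\eta=\varphi(n)/n$. Let $I$ be an interval made up of consecutive intervals $K_1,\dots,K_k$ of length $n$. The constants in this step do not depend on $k$, $n$, or $I$. For $z$ supported on $I$,

$$\eta\|z\|_1\lesssim\|z\|\le\eta\|z\|_1+\varphi(n)\|z\|_\infty. \tag{5.4}$$

The left inequality holds because $\varphi^*(N)\lesssim N/\varphi(N)\le2/\eta$. For the right one, cut the decreasing rearrangement of $z$ into pieces of length $n$, and bound each piece after the first by the average of the preceding one.

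Define

$$Pz=\Big(\eta\sum_{j\in K_i}e_j^*(z)\Big)_{i=1}^k,\qquad Jc=\frac1{\varphi(n)}\sum_{i=1}^kc_i1_{K_i},\qquad Uz=z+J(T_k-\mathrm{Id})Pz.$$

Then $PJ=\mathrm{Id}$, $\|Jc\|\le\|c\|_1$, and $\|Pz\|_1\le\eta\|z\|_1$. Hence

$$\|Uz-z\|\lesssim\eta\|z\|_1\lesssim\|z\|. \tag{5.5}$$

Write $z=v+Jc$, where $c=Pz$. Then $Uz=v+JT_kc$ and $PUz=T_kc$. It follows that $\|Uz\|\asymp\|v\|+|c|$; in particular $U$ is invertible on $[e_j]_{j\in I}$.

We claim that if $\|Uz\|\le1$, then

$$\|z-Uz\|_\infty\lesssim\frac1{\varphi(n)},\qquad[z]\lesssim1,\qquad\|US_Dz\|\lesssim1,\qquad\|Uh_t(z)\|\lesssim1 \tag{5.6}$$

for every initial segment $D$ of $I$ and every $t>0$.

The first estimate holds because $z-Uz=J(c-T_kc)$ and $\|c\|_\infty,\|T_kc\|_\infty\lesssim1$. The second follows from $[v]\lesssim1$ and

$$a_j(Jc)\lesssim\frac1{\lceil j/n\rceil\varphi(n)}\le\frac1{\varphi(j)}.$$

For the third, write $S_Dz=S_Dv+Jc'+w$, where $c'$ is an initial part of $c$, and $w$ is supported on one $K_i$ with $\|w\|_\infty\lesssim1/\varphi(n)$. Then use (5.3), (5.5), and $\|UJc'\|\le|c'|$.

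For the fourth, note that $|h_t(a+b)-h_t(a)-h_t(b)|\le2\min(|a|,|b|)$. Thus

$$h_t(z)=h_t(v)+Jh_{t\varphi(n)}(c)+w,\qquad\|w\|_1\le2\|v\|_1,\qquad\|w\|_\infty\lesssim1/\varphi(n).$$

By (5.4), $\|w\|\lesssim1$. Now (5.3) and (5.5) complete the proof of (5.6).

Fix a constant $C_0\ge1$ such that $[z],[Uz]\le C_0$ whenever $\|Uz\|\le1$.

*Step 2: joining the blocks.* Choose $k_l\ge2$ with $\|T_{k_l}^{-1}\|\to\infty$. Choose $n_l$ inductively so that $(k_l,n_l)$ satisfies (5.1) and, with $N_l=k_ln_l$ and $\eta_l=\varphi(n_l)/n_l$,

$$n_{l+1}\ge N_1+\dots+N_l,\qquad\varphi(N_{l+1})\ge2\varphi(N_l),\qquad\eta_{l+1}\le\tfrac12\eta_l,$$

$$p_l\big(\eta_{l+1}+1/\varphi(n_{l+1})\big)\le2^{-l},\qquad\text{where }p_l=\max\{p:\varphi(p)\le C_0\varphi(N_l)\}.$$

Partition $\mathbf N$ into consecutive intervals $I_l$ of length $N_l$. Let $U$ act on finitely supported vectors by the operator $U_l$ of Step 1 on each $I_l$, and put $b_j=Ue_j$. By (5.5) and (5.6), $(b_j)$ is a seminormalized Schauder basis of $X$.

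We show that, for finitely supported $z$ with $\|Uz\|\le1$,

$$\|U1_{\varepsilon,A}\|\lesssim\varphi(|A|),\qquad[z]\lesssim1,\qquad\|Uh_t(z)\|\lesssim1. \tag{5.7}$$

The first two estimates show that $(b_j)$ is democratic, with fundamental function equivalent to $\varphi$. All three, with (5.2), show that it is quasi-greedy, and hence almost greedy.

Let $|A|=m$. Since $\eta_l\le2\varphi(N_l)/N_l$, (5.5) gives

$$\|U1_{\varepsilon,A}-1_{\varepsilon,A}\|\lesssim\sum_{N_l\le m}\eta_lN_l+m\sum_{N_l>m}\eta_l\le8\varphi(m).$$

This proves the first estimate.

Put $x=Uz$, $x_l=S_{I_l}x$, and $z_l=S_{I_l}z$, so that $x_l=U_lz_l$ and $\|x_l\|\le1$. Suppose $s=a_j(z-x)>0$. Let $l$ be the last index for which $z_l-x_l$ has a coefficient of modulus at least $s$. By (5.6), $s\lesssim1/\varphi(n_l)$. The earlier blocks have at most $n_l$ coordinates in all, so

$$s\varphi(j)\le s\varphi(n_l)+[z_l-x_l]\lesssim1.$$

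Thus $[z-x]\lesssim1$. Since $[x]\lesssim1$, the second estimate follows.

For the third, write

$$Uh_t(z)-h_t(x)=\sum_i\rho_i,\qquad\rho_i=U_ih_t(z_i)-h_t(x_i).$$

Let $l$ be the least index with $t\varphi(N_l)>1$. By (5.6), $\|\rho_l\|\lesssim1$. For $i<l$,

$$\|\rho_i\|=\|(x_i-h_t(x_i))-U_i(z_i-h_t(z_i))\|\lesssim t\varphi(N_i)\le2^{i-l+1}.$$

For $i>l$, each of $z_i$ and $x_i$ has at most $p_l$ coefficients of modulus greater than $t$. Also $\|z_i\|_\infty\lesssim1$. So (5.5) and (5.6) give

$$\|\rho_i\|\le\|(U_i-\mathrm{Id})h_t(z_i)\|+\|h_t(z_i)-h_t(x_i)\|\lesssim p_l\eta_i+\frac{p_l}{\varphi(n_i)}\le2^{1-i}.$$

Summing, and using $\|h_t(x)\|\lesssim1$, we obtain (5.7).

Finally, in the $l$th block choose $c$ with $|c|=1$ and $\|c\|_1=\|T_{k_l}^{-1}\|$. The vector $UJc$ has norm at most $1$. Its $N_l$ coefficients with respect to $(b_j)$ have moduli summing to

$$\frac{\|T_{k_l}^{-1}\|}{\eta_l}\ge\|T_{k_l}^{-1}\|\frac{N_l}{2\varphi(N_l)}.$$

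So $(b_j)$ is not bidemocratic. ■

We conclude with two examples that show the limits of Theorems 5.2 and 3.4.

**Example 5.6.** There is a basis of a space of nontrivial type such that, for infinitely many $m$,

$$L_m\lesssim\sqrt m\qquad\text{and}\qquad\tilde L_m^*\gtrsim\sqrt m\log m.$$

Since $\tilde L_m\le L_m$ and $\tilde L_m^*\le L_m^*$, the logarithms in Theorem 5.2 are of the right order.

Let $v_1$ be the space of sequences of bounded variation. Pisier and Xu [16] proved that the real interpolation space $V=(v_1,\ell_\infty)_{1/2,2}$ has nontrivial type. Let $(d_j)$ be the unit vectors, and let $s_j=d_1+\dots+d_j$. By interpolation, $(d_j)$ and $(s_j)$ are seminormalized basic sequences in $V$, and

$$\Big\|\sum_{j\in A}\pm d_j\Big\|_V\lesssim|A|^{1/2},\qquad\Big\|\sum_j\alpha_js_j\Big\|_V\gtrsim\Big|\sum_j\alpha_j\Big|.$$

Let $m_0=2$ and $m_{i+1}=m_i^2$. Put $c_1=c_2=1$ and $c_j=\min(m_i^{-1/2},m_i/j)$ for $m_i<j\le m_{i+1}$. Then $(c_j)$ is nonincreasing, and for $m=m_{i+1}$ we have

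$$\max_{j\le m}jc_j\le\sqrt m,\qquad\sum_{j\le m}c_j\gtrsim\sqrt m\log m.$$

With $(u_j)$ the unit vector basis of $\ell_2$, define a seminormalized basic sequence in $V\oplus\ell_2\oplus V$ by

$$f_{2j-1}=(d_j,0,0),\qquad f_{2j}=(0,u_j,c_js_j).$$

Let $(e_n)$ be its biorthogonal sequence in $[f_n]^*$. Then $X=[e_n]$ has nontrivial type, and $(e_n^*)$ is equivalent to $(f_n)$.

The estimate for $(d_j)$ and the Cauchy–Schwarz inequality give $k_m=k_m^*\lesssim\sqrt m$. If $x\in B_X$, then any $n$ of the numbers $|x(f_{2j-1})|$ have sum $\lesssim\sqrt n$. By the Hahn–Banach theorem, $x(f_{2j})=\xi_j+c_j\zeta_j$ with $\|\xi\|_2,\|\zeta\|_\infty\lesssim1$. Hence

$$a_n(x)\lesssim n^{-1/2}+c_{\lceil n/3\rceil}.$$

Since $\varphi(n)\lesssim n$, for $m=m_{i+1}$ we get $\lambda_m\lesssim\sqrt m$, and so $L_m\lesssim\sqrt m$. On the other hand,

$$\tilde L_m^*\gtrsim\mu_m^*\gtrsim\frac{\|\sum_{j\le m}f_{2j}\|}{\|\sum_{j\le m}f_{2j-1}\|}\gtrsim\sum_{j\le m}c_j\gtrsim\sqrt m\log m.$$

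**Example 5.7.** There is a quasi-greedy basis whose dual is democratic but not quasi-greedy. Thus the conclusion of Theorem 3.4 cannot be upgraded to quasi-greediness, even when $(e_n)$ is quasi-greedy. The construction combines the signed sums of the conditional example in [15] with a norm of Schreier type.

Let $\nu(E)=\sum_{j\in E}1/j$. Given $N$, choose disjoint finite sets $I_b^\pm\subset\mathbf N$, $1\le b\le N$, with $2^b\le\nu(I_b^\pm)\le2^b+1$, so that every $I_b^+$ lies to the left of every $I_{b'}^-$. Let $I_b=I_b^+\cup I_b^-$. Call $E$ *admissible* if, for some $b$, we have $E\subset I_b\cup\dots\cup I_N$ and $\nu(E)\le3\cdot2^b$. Each $I_b$ is admissible. Let $X_N$ be the space of vectors on $\bigcup_bI_b$ with the norm

$$\|x\|=\max\Big\{\|x\|_\infty,\ \max_{E\text{ admissible}}\sum_{j\in E}\frac{|x_j|}j,\ \max_{p\le N}|\psi_p(x)|\Big\},$$

where

$$\psi_p(x)=\sum_{b\le p}\Big(\sum_{j\in I_b^+}\frac{x_j}j-\sum_{j\in I_b^-}\frac{x_j}j\Big).$$

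Listed in the order $I_1,I_2,\dots$, the unit vectors form a normalized basis with constant at most $2$.

Let $\|x\|\le1$, and let $D$ be greedy for $x$ with $t=\min_{j\in D}|x_j|>0$. Let $b$ be the least positive integer with $2^bt\ge1$, so that $2^bt\le2$. The set $D\cap\bigcup_{i\ge b}I_i$ is admissible or empty. Otherwise it would contain an admissible set $E$ with $\nu(E)>3\cdot2^b-1$, forcing $\|x\|>1$. The coordinates in $\bigcup_{i<b}I_i\setminus D$ contribute at most $3\cdot2^bt\le6$ to any $\psi_p(x)$. Hence $\|S_Dx\|\le8$.

Every functional in $B_{X_N^*}$ is the sum of one with $\ell_1$ norm at most $1$ and one whose $j$th coefficient has modulus at most $1/j$. So it has at most $4/s$ coefficients of modulus at least $s$. It follows that $|A|/4\le\|1_A^*\|\le|A|$.

However, $\|\psi_N\|\le1$, and $\bigcup_bI_b^+$ is a greedy set for $\psi_N$. The corresponding greedy sum takes a value at least $N$ at the vector $\sum_b2^{-b}1_{I_b}$, whose norm is at most $3$. The natural basis of $(\sum_NX_N)_{c_0}$ therefore has the required properties.

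## References

1. F. ALBIAC, J. L. ANSORENA, M. BERASATEGUI, P. M. BERNÁ, S. LASSALLE (2023): *Bidemocratic bases and their connections with other greedy-type bases*. Constr. Approx., **57**:125–160. Numbering as in arXiv:2105.15177.
2. F. ALBIAC, J. L. ANSORENA, P. M. BERNÁ (2022): *New parameters and Lebesgue-type estimates in greedy approximation*. Forum Math. Sigma, **10**:e113.
3. F. ALBIAC, J. L. ANSORENA, P. M. BERNÁ, P. WOJTASZCZYK (2021): *Greedy approximation for biorthogonal systems in quasi-Banach spaces*. Dissertationes Math., **560**:1–88.
4. F. ALBIAC, J. L. ANSORENA, V. N. TEMLYAKOV (2024): *Twenty-five years of greedy bases*. arXiv:2405.20939.
5. R. ALWEISS, S. LOVETT, K. WU, J. ZHANG (2021): *Improved bounds for the sunflower lemma*. Ann. of Math., **194**:795–815.
6. J. L. ANSORENA (2022): *Fundamental functions of almost greedy bases of $L_p$ for $1<p<\infty$*. Banach J. Math. Anal., **16**:41.
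7. J. BECK (1981): *Roth's estimate of the discrepancy of integer sequences is nearly sharp*. Combinatorica, **1**:319–325.
8. M. BERASATEGUI, P. M. BERNÁ, S. J. DILWORTH, D. KUTZAROVA, T. OIKHBERG (2026): *Characterizations of the unit vector basis of $c_0$ or $\ell_p$ among minimal systems*. arXiv:2610.35726.
9. P. M. BERNÁ, Ó. BLASCO, G. GARRIGÓS, E. HERNÁNDEZ, T. OIKHBERG (2018): *Embeddings and Lebesgue-type inequalities for the greedy algorithm in Banach spaces*. Constr. Approx., **48**:415–451.
10. A. BRUNEL, L. SUCHESTON (1974): *On B-convex Banach spaces*. Math. Systems Theory, **7**:294–299.
11. J. DIESTEL, H. JARCHOW, A. TONGE (1995): Absolutely Summing Operators. Cambridge: Cambridge University Press.
12. S. J. DILWORTH, N. J. KALTON, D. KUTZAROVA (2003): *On the existence of almost greedy bases in Banach spaces*. Studia Math., **159**:67–101.
13. S. J. DILWORTH, N. J. KALTON, D. KUTZAROVA, V. N. TEMLYAKOV (2003): *The thresholding greedy algorithm, greedy bases, and duality*. Constr. Approx., **19**:575–597.
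14. S. J. DILWORTH, D. MITRA (2001): *A conditional quasi-greedy basis of $l_1$*. Studia Math., **144**:95–100.
15. S. V. KONYAGIN, V. N. TEMLYAKOV (1999): *A remark on greedy approximation in Banach spaces*. East J. Approx., **5**:365–379.
16. G. PISIER, Q. XU (1987): *Random series in the real interpolation spaces between the spaces $v_p$*. In: Geometrical Aspects of Functional Analysis (1985/86). Lecture Notes in Mathematics, No. 1267. Berlin: Springer-Verlag, pp. 185–209.
17. J. SPENCER (1985): *Six standard deviations suffice*. Trans. Amer. Math. Soc., **289**:679–706.
18. P. WOJTASZCZYK (2000): *Greedy algorithm for general biorthogonal systems*. J. Approx. Theory, **107**:293–314.
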